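# Universally Measurable Terminal Rewards in Finite-Stage Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

On a Borel state space, value iteration may leave the Borel functions after one step. The iterates of a Borel terminal reward remain universally measurable (Strauch [19]), but the reward operator $U$ need not map the space $\mathfrak S_m$ of all bounded universally measurable functions into itself (Blackwell, Freedman and Orkin [2]). The usual remedy is to admit only upper semianalytic functions [1].

Hinderer [9] chose a different one. As the domain for his estimates of the $N$-stage value function he took the *largest* subset $\mathfrak S_U$ of $\mathfrak S_m$ that is invariant under $U$. For his estimates of policies he took the largest subset $\mathfrak S_D$ that stays invariant under every Borel restriction of the admissible actions. He noted that both sets are closed and contain the bounded Borel functions.

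We ask how large these sets are, and in particular for which programs they are all of $\mathfrak S_m$. Call a state *dominated* if the transition laws available there are absolutely continuous with respect to a single finite measure, which may depend on the state in any way. For Borel programs with bounded Borel rewards and any positive discount factor, we prove the following.

(i) If all but countably many states are dominated, then $\mathfrak S_D=\mathfrak S_U=\mathfrak S_m$, and value iteration is correct for every terminal reward in $\mathfrak S_m$ (Section 4).

(ii) In every other case, $\mathfrak S_D$ is not even closed under $v\mapsto -v$, whatever the reward function. The same holds for $\mathfrak S_U$ for an open dense set of reward functions (Section 6). Thus the phenomenon found in [2] occurs for every transition law not covered by (i).

(iii) For every program, $\mathfrak S_D$ contains all bounded functions obtained by *lowering* a bounded upper semianalytic function arbitrarily on a universally null set. These functions lie in invariant cones on which value iteration is correct (Section 5). They go strictly beyond the semianalytic functions as soon as some universally null set is not coanalytic. This is so under the continuum hypothesis (CH), and also under Martin's axiom.

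The dichotomy (i)–(ii) and the invariance in (iii) use only the usual axioms ZFC. The main work lies in (ii), whose proof also relies on Section 5.

Section 7 contains three examples. The first applies the dichotomy to systems with additive noise. The second is a program with at most two successors per action for which the equation $\mathfrak S_U=\mathfrak S_m$ is independent of ZFC. The third shows, under CH, that membership in $\mathfrak S_D$ does not by itself make value iteration correct.

## 2. The Model

We use the model of [9].

(i) The state space $S$ and the action space $A$ are standard Borel spaces.

(ii) The set $D\subset S\times A$ of admissible pairs is Borel and contains the graph of a Borel map. We write $\sigma:D\to S$ for the projection, and $D_s:=\sigma^{-1}(s)$.

(iii) The transition law $z\mapsto q_z$ is a Borel kernel from $D$ to $S$.

(iv) The reward function $r$ belongs to the Banach space $\mathfrak R$ of bounded Borel functions on $D$, with the sup-norm. The discount factor is any $\beta>0$.

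Let $\mathfrak D$ be the system of Borel sets $K\subset D$ that contain the graph of a Borel map on $S$, and let $F_K$ be the set of these maps. For $v\in\mathfrak S_m$ put

$$Lv(z):=r(z)+\beta\int v\,dq_z,\qquad U_Kv(s):=\sup_{z\in K\cap D_s}Lv(z),\qquad U_fv(s):=Lv(s,f(s)),\tag{2.1}$$

and $U:=U_D$. Then $\mathfrak S_U$ is the largest subset of $\mathfrak S_m$ mapped into itself by $U$, and $\mathfrak S_D\subset\mathfrak S_U$ is the largest one mapped into itself by all $U_K$, $K\in\mathfrak D$. For a terminal reward $V^0\in\mathfrak S_m$ and a policy $\pi=(f_0,\dots,f_{N-1})\in F_D^N$ put

$$V^N_\pi:=U_{f_0}\cdots U_{f_{N-1}}V^0,\qquad V^N:=\sup_\pi V^N_\pi .$$

We say that *value iteration is correct* for $V^0\in\mathfrak S_U$ if $V^N=U^NV^0$ for all $N$.

Write $C:=\{0,1\}^{\mathbb N}$, let $\lambda$ be coin-tossing measure on $C$, and let $\mathrm{pr}:C^2\to C$ be the first projection. Everything below is trivial for countable $S$. In the general proofs we therefore identify $S$ with $C$ by a Borel isomorphism.

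Measures are finite Borel measures, completed when necessary. We write $\|\nu\|$ for the variation norm, $\nu^{\perp m}$ for the part of $\nu$ that is singular to $m$, and $\nu^d$ for the atomic part of $\nu$. Spaces of measures carry the weak topology. A set is *universally null* if it is null for every atomless measure.

Call $v\in\mathfrak S_m$ *regular* if for every $K\in\mathfrak D$ and every probability $p$ on $S$ there are $f_n\in F_K$ with

$$U_Kv=\sup_n U_{f_n}v\qquad p\text{-a.e.}\tag{2.2}$$

This implies $U_Kv\in\mathfrak S_m$. All functions in (2.2) agree with Borel functions off a $p$-null set. Choosing the first suitable index therefore gives, for each $\varepsilon>0$, an $f\in F_K$ with $U_fv\ge U_Kv-\varepsilon$ $p$-a.e.

**Lemma 2.1.** *Let $\mathfrak T\subset\mathfrak S_m$ consist of regular functions and be invariant under every $U_K$. Then $\mathfrak T\subset\mathfrak S_D$, and value iteration is correct for every $V^0\in\mathfrak T$.*

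*Proof.* The inclusion is clear, and $V^N\le U^NV^0$ by isotonicity. Fix $s$ and let $p_0$ be the point mass at $s$. For $n=0,\dots,N-1$ choose $f_n\in F_D$ with

$$U_{f_n}U^{N-n-1}V^0\ge U^{N-n}V^0-\varepsilon\qquad p_n\text{-a.e.},$$

and put $p_{n+1}:=\int q_{(t,f_n(t))}\,p_n(dt)$. A $p_{n+1}$-null set is $q_{(t,f_n(t))}$-null for $p_n$-almost all $t$. Backward induction now gives $V^N_\pi(s)\ge U^NV^0(s)-\varepsilon\sum_{n<N}\beta^n$. ∎

## 3. Earlier Work and Tools

(i) The bounded upper semianalytic functions, those for which every set $\{v>c\}$ is analytic, are invariant under all $U_K$; see [2] and [1, Chap. 7]. For some control problems, measurability of the value is equivalent to measurability of all projections of coanalytic sets, which ZFC does not decide (Maitra, Purves and Sudderth [13]). Carassus and Ferhoune [4] obtain the much larger class of projective functions by assuming projective determinacy. Yu and Bertsekas [20] explain how the restriction to semianalytic functions obstructs policy iteration.

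(ii) The closest predecessor of our dichotomy concerns maps. Purves [17] proved that a Borel map takes Borel sets to Borel sets iff only countably many of its fibres are uncountable. Darst [5], under CH, and Grzegorek [8], without it, showed that the same condition characterizes preservation of universal measurability. This corresponds to deterministic programs in which different states have disjoint sets of successors. We have to treat laws that are diffuse, only partly singular, and shared between states.

(iii) By a theorem of Grzegorek (see [12, Theorem 2.8]), there are a non-$\lambda$-measurable set $P\subset C$ and a universally null set $Q\subset C$ of the same cardinality. Let $X$ be the graph of a bijection from $P$ to $Q$. For an atomless measure on $C^2$, only countably many points of $X$ lie over atoms of the second marginal, and the rest of $X$ is null. Hence

$$\text{there is a universally null }X\subset C^2\text{ such that }\mathrm{pr}\,X\text{ is not }\lambda\text{-measurable.}\tag{3.1}$$

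(iv) We use the following standard facts freely [1, 10].

- Analytic sets are universally measurable. An uncountable analytic set contains a Cantor set.
- A Borel map between standard Borel spaces has a universally measurable right inverse on its range (Jankov–von Neumann).
- A universally measurable map agrees almost everywhere with a Borel map, for any given measure.
- Universal measurability is preserved by composition and by integration against Borel kernels.
- Finitely many Borel maps from a standard Borel space into Polish spaces become continuous for a suitable Polish topology with the same Borel sets.
- The maps $(\nu,m)\mapsto\nu^{\perp m}$ and $\nu\mapsto\nu^d$ are Borel (Dubins and Freedman [6]).

(v) Kechris, Solecki and Todorcevic [11, Section 6] constructed a graph $G_0$ on $C$ with dense connected components, such that $C$ is not a countable union of Borel sets containing no edge. They proved the following alternative for every Borel graph $G$ on a Polish space $Z$. Either $Z$ is a countable union of Borel sets containing no edge of $G$, or there is a continuous $h:C\to Z$ taking edges of $G_0$ to edges of $G$.

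We need one consequence in three different situations. Let $\psi:Z\to Y$ be a continuous map of Polish spaces, and let $\Gamma\subset Z^2$ be open, symmetric and disjoint from the diagonal. A subset of $Z$ is *free* if no two of its points form a pair in $\Gamma$. A *clique over $y$* is a continuous map $g:C\to\psi^{-1}(y)$ with $(g(u),g(u'))\in\Gamma$ whenever $u\ne u'$. Let $Y_\Gamma$ be the set of points over which there is a clique.

The next lemma is essentially known. Part (i) is the open colouring theorem for Polish spaces, cf. Feng [7]. Part (iii) follows the derivation of Lusin–Novikov theorems from $G_0$, cf. Miller [14].

**Lemma 3.1.** (i) *We have $y\notin Y_\Gamma$ iff $\psi^{-1}(y)$ is a countable union of free sets. These may be taken closed.*

(ii) *$Y_\Gamma$ is analytic. For every measure $p$ on $Y$ there are a Borel set $Y_1\subset Y_\Gamma$ with $p(Y_\Gamma\setminus Y_1)=0$ and a Borel map $g:Y_1\times C\to Z$ such that each $g(y,\cdot)$ is a clique over $y$.*

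(iii) *If $Y_0$ is Borel and disjoint from $Y_\Gamma$, then $\psi^{-1}(Y_0)$ is a countable union of Borel sets, each of which meets every fibre in a free set.*

*Proof.* (i) The closure of a free set is free, and a free set contains at most one point of a clique. This proves one direction.

For the other, remove from the fibre all relatively open sets that are covered by countably many free sets. Their union is again so covered. Suppose the closed remainder is nonempty. Then each of its nonempty relatively open subsets contains a pair in $\Gamma$. It therefore contains the closures of two nonempty relatively open sets of arbitrarily small diameter, with the product of the closures in $\Gamma$. Iterated splitting produces a clique.

(ii) Consider the Polish space of continuous maps $g:C\to Z$. The condition that $\psi g$ be constant is closed. The condition that $g\times g$ map the compact set $\{(u,u'):u|n\ne u'|n\}$ into $\Gamma$ is open. So the cliques form a $G_\delta$ set, and $Y_\Gamma$ is a continuous image of it. Now take a right inverse and make it Borel almost everywhere.

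(iii) Apply (v) to $G:=\{(z,z')\in\Gamma:\psi z=\psi z'\in Y_0\}$. The first alternative gives the assertion. In the second, $\psi h$ is continuous and constant on the components of $G_0$, so it has a single value $y\in Y_0$. By (i), countably many closed free sets cover $\psi^{-1}(y)$. Their preimages under $h$ cover $C$ and contain no edge of $G_0$, which is impossible. ∎

## 4. Programs with Countably Many Undominated States

Let $S^*$ be the set of states that are not dominated. It depends only on $D$ and $q$. Since $L^1(m)$ is separable for every measure $m$ on $S$, a state $s$ is dominated iff $\{q_z:z\in D_s\}$ is separable in norm.

Give $D$ a Polish topology in which $\sigma$ and $z\mapsto q_z$ are continuous. The norm distance is weakly lower semicontinuous, so the sets

$$\Gamma_j:=\{(z,z'):\|q_z-q_{z'}\|>1/j\},\qquad j\in\mathbb N,$$

are open. Lemma 3.1(i), with $\psi=\sigma$, gives

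$$S^*=\bigcup_j S_{\Gamma_j}.\tag{4.1}$$

In particular, $S^*$ is analytic.

The next theorem is the easy half of the dichotomy. Its point is that the dominating measures need not be given measurably. For related results on dominated capacities see Mokobodzki [15].

**Theorem 4.1.** *Assume that $S^*$ is countable, and let $K\in\mathfrak D$.*

(i) *There are universally measurable maps $f_n:S\to A$ with graphs in $K$ such that $U_Kv=\sup_nU_{f_n}v$ on $S\setminus S^*$ for all $v\in\mathfrak S_m$.*

(ii) *For $v\in\mathfrak S_m$ and $\varepsilon>0$ there is a universally measurable $f$ with graph in $K$ such that $U_fv\ge U_Kv-\varepsilon$ everywhere.*

(iii) *$\mathfrak S_D=\mathfrak S_U=\mathfrak S_m$, and value iteration is correct for every $V^0\in\mathfrak S_m$.*

*Proof.* (i) Fix $j$. By Lemma 3.1(iii), $K\setminus\sigma^{-1}(S^*)$ is a countable union of Borel sets $Z_{jn}$ on whose fibres $q_z$ varies by at most $1/j$ in norm. After a further splitting, $r$ also varies by at most $1/j$ on each $Z_{jn}$.

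Choose a universally measurable $f_{jn}$ with $(s,f_{jn}(s))\in Z_{jn}$ for $s\in\sigma(Z_{jn})$, and let it agree elsewhere with a fixed member of $F_K$. Then

$$|Lv(z)-U_{f_{jn}}v(\sigma z)|\le(1+\beta\|v\|)/j,\qquad z\in Z_{jn}.$$

So the countable family $(f_{jn})$ has the required property.

(ii) By (i), $U_Kv\in\mathfrak S_m$. For $s\notin S^*$ take $f(s):=f_n(s)$ with the first $n$ for which $U_{f_n}v(s)>U_Kv(s)-\varepsilon$. On the countable set $S^*$ choose $f$ pointwise.

(iii) Each map in (ii) agrees $p$-a.e. with a member of $F_K$. Hence every $v\in\mathfrak S_m$ is regular, and Lemma 2.1 applies. ∎

*Remark.* For these programs the obstruction to policy iteration discussed in [20] disappears. If $\beta<1$, the value of a universally measurable stationary policy lies in $\mathfrak S_m$, and part (ii) supplies the next $\varepsilon$-improvement step.

## 5. Terminal Rewards That Are Admissible for Every Program

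**A.** Fix a universally null set $X\subset C$. Let $Y,Z$ be standard Borel spaces, and let $\psi:Z\to Y$ and $\xi_1,\dots,\xi_n:Z\to C$ be Borel maps, $n\ge0$. Put

$$Z^+:=\{z\in Z:\xi_i(z)\notin X\text{ for }1\le i\le n\}.\tag{5.1}$$

Sets of the form $\psi(Z^+)$ will be called *elementary*, and countable unions of elementary sets *$X$-analytic*. Analytic sets and $C\setminus X$ are elementary.

Elementary sets are closed under Borel images. Fibre products show that they are closed under Borel preimages and finite intersections. Disjoint sums, padded with constant maps whose value lies outside $X$, show that they are closed under finite unions. The $X$-analytic sets inherit all these properties.

The set $Z^+$ need not be definable in any sense. Nevertheless it admits selections. The reason is that a fibre is either so large that a random choice avoids $X$, or so small that one of the constraints can be removed.

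**Lemma 5.1.** *For every measure $p$ on $Y$ there are a Borel set $Y'$ and a Borel map $h:Y'\to Z^+$ such that $\psi h(y)=y$ on $Y'$ and $\psi(Z^+)\setminus Y'$ is $p$-null. In particular, $X$-analytic sets are universally measurable.*

*Proof.* It suffices to find countably many Borel right inverses of $\psi$ with values in $Z^+$ whose domains cover $\psi(Z^+)$ up to a null set. We use induction on $n$. The case $n=0$ is the Jankov–von Neumann theorem.

Let $n\ge1$. Choose Polish topologies in which all the maps are continuous, and apply Lemma 3.1 to

$$\Gamma:=\{(z,z'):\xi_i(z)\ne\xi_l(z')\text{ for all }i,l\}.$$

(a) Take $Y_1$ and $g$ from Lemma 3.1(ii). For $y\in Y_1$, each map $u\mapsto\xi_i g(y,u)$ is injective, so it carries $\lambda$ to an atomless measure. Hence $g(y,u)\in Z^+$ for $\lambda$-almost all $u$. The set $g^{-1}(Z^+)$ is universally measurable. By Fubini's theorem there is a single $u$ with $g(y,u)\in Z^+$ for $p$-almost all $y\in Y_1$. This settles $Y_\Gamma$.

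(b) Let $Y_0\subset Y\setminus Y_\Gamma$ be Borel and of full measure in $Y\setminus Y_\Gamma$. By Lemma 3.1(iii), $\psi^{-1}(Y_0)=\bigcup_kZ_k$, where the $Z_k$ are Borel and free on each fibre. Choose Borel right inverses $h_k$ of $\psi|Z_k$, defined on Borel sets of full measure in $\psi(Z_k)$.

Let $Y_{kl}$ be a Borel subset of full measure of the universally measurable set $\{y:\xi_lh_k(y)\notin X\}$, and put

$$Z_{kil}:=\{z:\psi z\in Y_{kl},\ \xi_i(z)=\xi_lh_k(\psi z)\}.$$

Let $z\in Z_k\cap Z^+$, with $h_k(\psi z)$ defined. Freeness gives $\xi_i(z)=\xi_lh_k(\psi z)$ for some $i,l$, and this common value is not in $X$. Thus the sets $\psi(Z_{kil}\cap Z^+)$ cover $Y_0\cap\psi(Z^+)$ up to a null set.

On the Borel set $Z_{kil}$ the constraint $\xi_i(z)\notin X$ holds automatically. Only $n-1$ constraints remain, and the induction hypothesis applies. ∎

**Lemma 5.2.** *If $E\subset S$ is $X$-analytic and $c\in\mathbb R$, then the set of probabilities $p$ with $p(E)>c$ is $X$-analytic.*

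*Proof.* Since $E$ is an increasing union of elementary sets, we may assume $E=\psi(Z^+)$. For a measure $\nu$ on $Z$, let $\psi\nu$ be its image under $\psi$ and put $\tilde\nu:=\sum_i\xi_i\nu$. We claim that

$$p(E)=\sup\{\nu(Z)-\tilde\nu(X):\psi\nu\le p\}.\tag{5.2}$$

Indeed, $\nu(Z)-\tilde\nu(X)\le\nu(Z^+)\le(\psi\nu)(E)\le p(E)$. Equality holds for the image of $p|Y'$ under the map $h$ of Lemma 5.1.

Because $X$ is universally null,

$$\tilde\nu(X)=\tilde\nu^d(X)=\inf\{\tilde\nu^d(C\setminus\{x_1,\dots,x_k\}):k\ge0,\ x_1,\dots,x_k\notin X\}.$$

Hence $p(E)>c$ iff there are $k$, $\nu$ and $x_1,\dots,x_k\notin X$ with

$$\psi\nu\le p,\qquad \nu(Z)-\tilde\nu^d(C\setminus\{x_1,\dots,x_k\})>c .$$

The two displayed conditions are Borel in $(p,\nu,x_1,\dots,x_k)$. So each $k$ contributes an elementary set. ∎

**B.** Let $\mathfrak S_X$ be the set of bounded functions $v$ on $S$ for which every set $\{v>c\}$ is $X$-analytic. It does not depend on $D$, $q$, $r$ or $\beta$.

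**Theorem 5.3.** *Let $X$ be universally null.*

(i) *$\mathfrak S_X$ is a closed convex cone in $\mathfrak S_m$ that contains the bounded upper semianalytic functions.*

(ii) *For every program, $\mathfrak S_X$ is invariant under all $U_K$. It is contained in $\mathfrak S_D$, and value iteration is correct for every $V^0\in\mathfrak S_X$.*

*Proof.* (i) On any standard Borel space, the bounded functions with $X$-analytic upper level sets are closed under positive multiples, addition of constants, and bounded countable suprema. They are closed under sums, because

$$\{v+w>c\}=\bigcup_{t\in\mathbb Q}\{v>t\}\cap\{w>c-t\}.$$

They are closed under uniform limits, because $v=\sup_n(v_n-\|v_n-v\|)$ if $v_n\to v$ uniformly. Universal measurability was shown in Lemma 5.1.

(ii) If $0\le v\le1$, then

$$\int v\,dq_z=\sup_k\frac1k\sum_{i=1}^kq_z\{v>i/k\}.$$

By Lemma 5.2 and the closure properties just listed, $Lv$ has $X$-analytic upper level sets for every $v\in\mathfrak S_X$. Therefore $\{U_Kv>c\}=\sigma(K\cap\{Lv>c\})$ is $X$-analytic.

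For rational $c$, write $K\cap\{Lv>c\}=\bigcup_k\psi_k(Z_k^+)$. Apply Lemma 5.1 to the map $\sigma\psi_k$ and compose the resulting right inverse with $\psi_k$. After extension by a fixed member of $F_K$, this gives $f_{ck}\in F_K$ with $U_{f_{ck}}v>c$ $p$-a.e. on $\sigma\psi_k(Z_k^+)$. The countable family $(f_{ck})$ satisfies (2.2). So $v$ is regular, and Lemma 2.1 applies. ∎

**Corollary 5.4.** *Let $w$ be bounded and upper semianalytic. Let $v\le w$ be any bounded function for which $\{v\ne w\}$ is universally null. Then, for every program, $v\in\mathfrak S_D$ and value iteration is correct for $V^0=v$.*

*Proof.* Let $(t_j)$ enumerate the positive rationals. The set

$$X:=\{(j,s):w(s)-v(s)\ge t_j\}$$

is universally null in $\mathbb N\times S$, which we identify with $C$ by a Borel isomorphism. Each set $\{w-v<t_j\}$ is a Borel preimage of $C\setminus X$, and

$$\{v>c\}=\bigcup_j\{w>c+t_j\}\cap\{w-v<t_j\}.$$

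Hence $v\in\mathfrak S_X$. ∎

*Remark.* The function $-1_X$ is upper semianalytic only if $X$ is coanalytic. A coanalytic set that contains no Cantor set has at most $\aleph_1$ points. So, by Grzegorek's theorem, there is a universally null set that is not coanalytic if all sets of size $\aleph_1$ are $\lambda$-null. There is also one if $2^{\aleph_1}>2^{\aleph_0}$, as one sees by counting the subsets of an uncountable universally null set.

Thus Theorem 5.3 strictly enlarges the class of [1, 2] under Martin's axiom and under CH. In particular it does so in the constructible universe, where projective functions need not be measurable. We do not know whether strictness can be proved in ZFC alone.

## 6. Programs with Uncountably Many Undominated States

**A.** Our aim is to find a copy of the projection $\mathrm{pr}:C^2\to C$ inside the program. The first step separates a two-parameter family of transition laws by a single Borel map. It combines Mycielski's random choice of perfect sets [16] with the idea of Burgess and Mauldin [3] for making orthogonal measures uniformly orthogonal.

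Let $\mu$ be an atomless probability on a Borel set $S_0\subset S$. Let $s\mapsto m_s$ be a Borel probability kernel from $S_0$ to $S$, and let $g:S_0\times C\to D$ be Borel. For $\omega=(s,u)$ put

$$\bar m_s:=m_s+\int q_{g(s,u')}\,\lambda(du'),\qquad \bar m:=\int\bar m_{s'}\,\mu(ds'),\qquad \alpha_\omega:=q_{g(\omega)}^{\perp(\bar m_s+\bar m)}.\tag{6.1}$$

**Lemma 6.1.** *Let $\Omega_1\subset S_0\times C$ be Borel with $(\mu\otimes\lambda)(\Omega_1)>0$. Then there are continuous injections $\theta:C\to S_0$ and $\omega:C^2\to\Omega_1$, a Borel set $T\subset S$, and a Borel map $\phi:T\to C^2$ with the following properties for all $x,y\in C$.*

(a) *The first coordinate of $\omega(x,y)$ is $\theta(x)$.*

(b) *The restriction of $q_{g(\omega(x,y))}$ to $T$ is $\alpha_{\omega(x,y)}$, and this measure is carried by $\phi^{-1}(x,y)$.*

(c) *$m_{\theta(x)}(T)=0$.*

*Proof.* For $\omega=(s,u)$ put $\tau_\omega:=q_{g(\omega)}-\alpha_\omega+m_s$. Then $\alpha_\omega\perp\tau_\omega$.

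For fixed $\omega$, the measure $\alpha_\omega$ is carried by a Borel set that is null for both $\bar m_s$ and $\bar m$. By (6.1), therefore,

$$\alpha_\omega\perp\alpha_{\omega'}+\tau_{\omega'}\tag{6.2}$$

for $(\mu\otimes\lambda)$-almost all $\omega'$, and also for $\omega'=(s,u')$ with $\lambda$-almost all $u'$. The relation (6.2) is Borel in $(\omega,\omega')$.

By Lusin's theorem, choose a compact set $\Omega\subset\Omega_1$ of positive measure on which $\alpha_\omega$ and $\tau_\omega$ are weakly continuous.

For binary words $i,k$ of equal length $l$ we construct clopen sets $I_i\subset S$, $J_{ik}\subset C$ and $T_{ik}\subset S$. Put $\Omega_{ik}:=\Omega\cap(I_i\times J_{ik})$, and let $i^-$ denote $i$ without its last letter. At level $l\ge1$ we require the following.

1. The $I_i$ are disjoint, and for each $i$ the $J_{ik}$ are disjoint. They have diameter at most $2^{-l}$, and $I_i\subset I_{i^-}$, $J_{ik}\subset J_{i^-k^-}$.
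2. For each $i$, there is a set of positive $\mu$-measure of states $s$ at which all the sections $(\Omega_{ik})_s$ have positive $\lambda$-measure.
3. The $T_{ik}$ are disjoint, with union $T^l$. For $\omega\in\Omega_{ik}$ we have $\alpha_\omega(S\setminus T_{ik})<2^{-l}$ and $\tau_\omega(T^l)<2^{-l}$.

At level $0$ take the whole spaces, so that condition 2 holds.

Suppose level $l-1$ has been constructed. For a word $i$ of length $l$, let $E_i$ be the set of tuples $(s,(u_k)_{|k|=l})$ with $(s,u_k)\in\Omega_{i^-k^-}$ for all $k$. By condition 2, $E_i$ has positive measure under $\mu\otimes\lambda^{\otimes2^l}$. Independently for each $i$, draw a tuple $(s_i,(u_{ik})_k)$ from this measure conditioned on $E_i$, and put $\omega_{ik}:=(s_i,u_{ik})$.

The joint law is absolutely continuous with respect to the product of the unconditioned measures. Hence, almost surely:

- the $s_i$ are distinct, and so are the $u_{ik}$;
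- any two different points $\omega_{ik}$ satisfy (6.2);
- every neighbourhood of the $i$th tuple meets $E_i$ in a set of positive measure.

Fix such an outcome. The finitely many measures $\alpha_{\omega_{ik}}$, together with the measure $\sum_{i,k}\tau_{\omega_{ik}}$, are pairwise singular. By regularity of measures, there are disjoint clopen sets $T_{ik}$ for which the inequalities in condition 3 hold at the points $\omega_{ik}$.

Indicators of clopen sets are continuous. So these inequalities persist on $\Omega_{ik}$ if $I_i\ni s_i$ and $J_{ik}\ni u_{ik}$ are chosen small enough, and we can arrange condition 1 at the same time. Condition 2 follows from the last of the three almost sure properties and Fubini's theorem. This completes the construction.

The nonempty compact sets $\Omega_{x|l,\,y|l}$ decrease to a point $\omega(x,y)$, whose first coordinate $\theta(x)$ depends only on $x$. Condition 1 makes $\theta$ and $\omega$ continuous and injective. Put

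$$T_{xy}:=\liminf_{l\to\infty}T_{x|l,\,y|l}.$$

These sets are pairwise disjoint, and $\{(t,x,y):t\in T_{xy}\}$ is Borel. By the Lusin–Souslin theorem [10], this set is the graph of a Borel map $\phi$ on a Borel set $T$.

For $\omega=\omega(x,y)$, condition 3 and the Borel–Cantelli lemma give $\alpha_\omega(S\setminus T_{xy})=0$. Since $T\subset\liminf_lT^l$, they also give $\tau_\omega(T)=0$. This proves (b) and (c). ∎

**B.** If we may delete all other actions, any family to which Lemma 6.1 applies with $\alpha_\omega$ bounded away from zero would serve our purpose. For $U$ itself, the other actions compete with the family. We therefore choose a family that nearly maximizes the reward plus a large multiple of the singular mass.

**Theorem 6.2.** *Assume that $S^*$ is uncountable, and let $r\in\mathfrak R$ and $\varepsilon>0$. Then there exist*

- *a Borel injection $\theta:C\to S$ and a Borel function $\rho$ on $\theta(C)$,*
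- *a Borel map $\phi$ from a Borel set $T\subset S$ to $C^2$, and a constant $M>0$,*
- *a Borel set $Z\subset D$ and a set $K\in\mathfrak D$,*

*with the following property. Let $U'$ be the reward operator for $r':=r+\varepsilon1_Z$. For every universally measurable $X\subset C^2$, the function $v_X:=M\,1_{\phi^{-1}(X)}$ satisfies*

$$\{x:U'v_X(\theta x)>\rho(\theta x)\}=\{x:U_Kv_X(\theta x)>\|r\|\}=\mathrm{pr}\,X.\tag{6.3}$$

*Proof.* (a) *An extremal kernel.* By (4.1), some $S_{\Gamma_j}$ is uncountable. It therefore carries an atomless probability $\mu$. Put $\delta:=1/(4j)$. For $s\in S_{\Gamma_j}$ and any measure $m$,

$$\sup_{z\in D_s}\|q_z^{\perp m}\|\ge\delta.\tag{6.4}$$

Otherwise, the absolutely continuous parts along a clique would give uncountably many points of $L^1(m)$ at mutual distance greater than $1/(2j)$.

Choose $\gamma$ with $\gamma\delta>2\|r\|+2\varepsilon$, and put $M:=\gamma/\beta$. For a Borel probability kernel $m=(m_s)$ on $S$ define

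$$H^m(z):=r(z)+\gamma\|q_z^{\perp m_{\sigma z}}\|,\qquad\rho^m(s):=\sup_{z\in D_s}H^m(z).$$

The function $H^m$ is Borel, so $\rho^m$ is universally measurable. If $m'_s\ll m_s$ for all $s$, then $\rho^m\le\rho^{m'}$. A countable mixture of a minimizing sequence therefore gives a kernel $m$ that minimizes $\int\rho^m\,d\mu$.

Fix this kernel, and write $H:=H^m$, $\rho:=\rho^m$ and $c_z:=q_z^{\perp m_{\sigma z}}$. Choose a Borel set $S_1\subset S_{\Gamma_j}$ of full measure on which $\rho$ is Borel. By (6.4),

$$\rho>\|r\|+2\varepsilon\quad\text{on }S_1.\tag{6.5}$$

(b) *Nearly optimal actions with small overlap.* Put $\eta:=\varepsilon/(4\gamma)$ and

$$W:=\{z\in\sigma^{-1}(S_1):H(z)>\rho(\sigma z)-\varepsilon/2\}.$$

By (6.5), $\|c_z\|>4\eta$ on the Borel set $W$. Give $W$ a Polish topology in which $\sigma$ and $z\mapsto c_z$ are continuous, and let

$$\Gamma:=\{(z,z')\in W^2:\|c_z\wedge c_{z'}\|<\eta\}.$$

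This set misses the diagonal. It is open, because $2\|c\wedge c'\|=\|c\|+\|c'\|-\|c-c'\|$ is weakly upper semicontinuous for nonnegative measures $c,c'$.

We claim that $\mu(S_\Gamma)>0$. Suppose not. By Lemma 3.1(iii), the part of $W$ over a Borel set of full measure is a union of Borel sets $W_n$, $n\ge1$, that are free on each fibre. Choose Borel maps $h_n:S\to D$ with $\sigma h_n(s)=s$ and with $h_n(s)\in W_n$ for almost all $s\in\sigma(W_n)$. Put

$$m'_s:=\tfrac12m_s+\sum_{n\ge1}2^{-n-1}q_{h_n(s)}.$$

For almost every $s$, each $z\in W\cap D_s$ satisfies $\|c_z\wedge c_{h_n(s)}\|\ge\eta$ for some $n$. The measure $c_z\wedge c_{h_n(s)}$ lies below $c_z$ and is absolutely continuous with respect to $m'_s$. Hence

$$H^{m'}(z)\le H(z)-\gamma\eta\le\rho(s)-\varepsilon/4.$$

For $z\in D_s\setminus W$ we have $H^{m'}(z)\le H(z)\le\rho(s)-\varepsilon/2$. Thus $\rho^{m'}\le\rho-\varepsilon/4$ almost everywhere, contrary to the choice of $m$. This proves the claim.

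(c) *Separation.* Lemma 3.1(ii) now gives a Borel set $S_0\subset S_1$ of positive measure and a Borel map $g:S_0\times C\to W$ such that each $g(s,\cdot)$ is a $\Gamma$-clique over $s$. Replace $\mu$ by its normalized restriction to $S_0$, and define $\alpha_\omega$ by (6.1).

For $\omega=(s,u)$, the measure $d_\omega:=c_{g(\omega)}-\alpha_\omega$ is the part of $c_{g(\omega)}$ that is absolutely continuous with respect to $\bar m_s+\bar m$. For fixed $s$, only countably many $u$ satisfy $\|d_{(s,u)}\|>2\eta$. Otherwise, by separability, two of these measures $d,d'$ would satisfy $\|d-d'\|<\eta$. Then $\|d\wedge d'\|>\eta$, contrary to the clique property.

So $\Omega_1:=\{\omega:\|d_\omega\|\le2\eta\}$ has full measure. On it,

$$r(g(\omega))+\gamma\|\alpha_\omega\|\ge H(g(\omega))-2\gamma\eta>\rho(s)-\varepsilon.\tag{6.6}$$

By (6.5), this implies $\alpha_\omega\ne0$ on $\Omega_1$.

Apply Lemma 6.1, and put $z(x,y):=g(\omega(x,y))$. Property (b) of that lemma and $\alpha_\omega\neq0$ show that this Borel map is injective. Its range $Z$ is therefore Borel. Let $K$ consist of $Z$ together with the graph, over $S\setminus\theta(C)$, of a fixed member of $F_D$. Fixing $y$ shows that $K\in\mathfrak D$.

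(d) *Proof of (6.3).* By Lemma 6.1(b),

$$Lv_X(z(x,y))=r(z(x,y))+\gamma\|\alpha_{\omega(x,y)}\|\,1_X(x,y).\tag{6.7}$$

By Lemma 6.1(c), every $z\in D_{\theta x}$ satisfies $q_z(T)\le\|c_z\|$. Hence

$$Lv_X(z)\le H(z)\le\rho(\theta x),\qquad z\in D_{\theta x}.\tag{6.8}$$

Suppose $(x,y)\in X$ for some $y$. By (6.5)–(6.7),

$$Lv_X(z(x,y))>\rho(\theta x)-\varepsilon>\|r\|.$$

So $U'v_X(\theta x)>\rho(\theta x)$ and $U_Kv_X(\theta x)>\|r\|$.

Suppose instead that $x\notin\mathrm{pr}\,X$. Then $Lv_X\le\|r\|$ on $Z\cap D_{\theta x}$, so $U_Kv_X(\theta x)\le\|r\|$. Moreover, (6.5) and (6.8) give

$$U'v_X(\theta x)\le\max\{\|r\|+\varepsilon,\ \rho(\theta x)\}=\rho(\theta x).\qquad∎$$

**C.** We can now state the dichotomy.

**Theorem 6.3.** *Fix $S,A,D,q$ and $\beta>0$.*

(i) *If $S^*$ is countable, then $\mathfrak S_D=\mathfrak S_U=\mathfrak S_m$ for every $r\in\mathfrak R$.*

(ii) *If $S^*$ is uncountable, then for every $r\in\mathfrak R$ there is a function $v$ with $-v\in\mathfrak S_D$ and $v\notin\mathfrak S_D$. For all $r$ in an open dense subset of $\mathfrak R$, there is even a function $v$ with $-v\in\mathfrak S_D$ and $Uv\notin\mathfrak S_m$.*

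*In particular, for any given $r$, the following are equivalent: $\mathfrak S_D=\mathfrak S_m$; $\mathfrak S_D$ is a linear space; all but countably many states are dominated.*

*Proof.* Part (i) is Theorem 4.1. For (ii), apply Theorem 6.2 with the set $X$ of (3.1), and put $v:=v_X$. By (6.3), neither $U_Kv$ nor $U'v$ is measurable with respect to the image of $\lambda$ under $\theta$. In particular, $v\notin\mathfrak S_D$.

Each upper level set of $-v$ is empty, or equal to $S$, or equal to $(S\setminus T)\cup\phi^{-1}(C^2\setminus X)$. Identifying $C^2$ with $C$, we obtain $-v\in\mathfrak S_X$. By Theorem 5.3, $-v$ belongs to $\mathfrak S_D$ for every reward function.

Finally, $\mathfrak S_m$ is closed in the space of bounded functions, so $U'v$ has positive distance from it. A change of the reward function changes $U'v$ by at most the norm of that change. Hence $v$ works for all rewards in a neighbourhood of $r'$. Since $r$ and $\varepsilon$ were arbitrary and $\|r'-r\|\le\varepsilon$, these neighbourhoods form an open dense set. ∎

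*Remark 1.* The words "open dense" cannot be replaced by "all". If the controller may move to any state and $r=0$, then $S^*=S$, but $Uv$ is constant for every $v$.

*Remark 2.* Suppose that the projection of some coanalytic subset of $C^2$ is not $\lambda$-measurable, as happens in the constructible universe. We may then use that set in (6.3). In this case, for every program with uncountable $S^*$, the set $\mathfrak S_D$ already omits a multiple of the indicator of a coanalytic set.

## 7. Examples

**A. Additive noise.** Let $S=\mathbb R^d$, and let the next state be $G(s,a)+\zeta$, where $G$ is Borel and $\zeta$ has a fixed law. Assume that, for uncountably many $s$, the set $G(D_s)$ has positive Lebesgue measure. Stock control with backlogging and an interval of possible orders is an instance. Then *$\mathfrak S_D=\mathfrak S_m$ iff $\zeta$ has a Lebesgue density.*

If there is a density, every state is dominated. Otherwise, $\zeta$ falls with positive probability into a Lebesgue-null Borel set $B$. For any measure $m$, Fubini's theorem gives $m(B+t)=0$ for almost all $t$. But $q_z(B+G(z))>0$ for all $z$. So no state for which $G(D_s)$ has positive measure is dominated, and Theorem 6.3 applies.

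**B. A single reward function.** Theorem 6.3 decides the equation $\mathfrak S_D=\mathfrak S_m$ for every reward, and the equation $\mathfrak S_U=\mathfrak S_m$ for generic rewards. For an individual reward, the second equation can be undecidable. Our example uses a Borel relation that contains squares of size $\aleph_1$ but none larger; see Shelah [18] for such relations.

Let $S=C^2$, $r=0$ and $\beta=1$. Fix a Borel bijection $y\mapsto(e_n(y))_n$ from $C$ onto $S^{\mathbb N}$. Write $t\prec(x,y)$ if $t=e_n(y)$ for some $n$. Call two states *linked* if they are equal or one precedes the other. At $(x,y)$, the controller may either move to any $(x,y')$, or name two unlinked states and move to each with probability $1/2$.

**Theorem 7.1.** *For this program, $\mathfrak S_U=\mathfrak S_m$ iff every subset of $C$ of cardinality $\aleph_1$ is $\lambda$-null. Thus the equation fails under CH, and it holds under Martin's axiom together with the negation of CH.*

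*Proof.* Let $\kappa$ be the supremum of $(v(t)+v(t'))/2$ over unlinked pairs. Then

$$Uv(x,y)=\max\{\kappa,\ \sup_{y'}v(x,y')\}.$$

Any two points of $B:=\{v>\kappa\}$ are linked, and this forces $|B|\le\aleph_1$. Otherwise, take $B_1\subset B$ of size $\aleph_1$, and a point $t\in B\setminus B_1$ that precedes no member of $B_1$. All of $B_1$ would precede $t$, although $t$ has only countably many predecessors.

Suppose all sets of size $\aleph_1$ are $\lambda$-null. Every atomless probability on $C$ is Borel isomorphic to $\lambda$, so these sets are universally null. Then $Uv$ is a function of $x$ that is constant outside the universally null set $\mathrm{pr}\,B$. Hence $Uv\in\mathfrak S_m$.

Otherwise, there is a non-$\lambda$-measurable set $P=\{x_\iota:\iota<\omega_1\}$. Choose $t_\iota=(x_\iota,y_\iota)$ recursively, so that all earlier points precede $t_\iota$. Let $B':=\{t_\iota:\iota<\omega_1\}$.

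For an atomless measure $\nu$, the linked pairs form a $(\nu\otimes\nu)$-null Borel set. So for $\nu$-almost every $t$, the states linked to $t$ form a null set. If $B'$ contains such a $t$, then $B'$ is null. If it does not, it is null as well. Thus $v:=1_{B'}\in\mathfrak S_m$. For this function $\kappa\le1/2$, and $\{Uv=1\}=P\times C$ is not universally measurable. ∎

**C. Measurable iterates that are not the value.** Theorems 4.1 and 5.3 prove correctness of value iteration in addition to membership in $\mathfrak S_D$. We show that this is a separate matter.

Let $S$ be the disjoint union of a point $o$, of $C$, and of $C^2$, and let $r=0$, $\beta=1$. From $o$ the system moves to a $\lambda$-distributed point $x\in C$. There the controller chooses $y\in C$ and moves to $(x,y)$, which is absorbing. There is only one action at $o$ and at the points of $C^2$.

**Theorem 7.2.** *Assume CH. For this program there is a $V^0\in\mathfrak S_D$ with $UV^0=V^0$ and $V^0(o)=1$, but $V^N(o)=0$ for all $N\ge2$.*

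*Proof.* Enumerate $C$ as $(x_\iota)$ and the Borel subsets of $C^2$ as $(K_\iota)$, $\iota<\omega_1$. Every section of a Borel set differs from an open set by a meagre set. Choose a countable dense set $Q_\iota\subset C$ that avoids these meagre sets for all sections $(K_\xi)_{x_\iota}$ with $\xi\le\iota$. Put

$$B:=\bigcup_\iota\{x_\iota\}\times Q_\iota.$$

For $\iota\ge\xi$, the set $Q_\iota$ meets $(K_\xi)_{x_\iota}$ iff that section is nonmeagre. The set of $x$ with nonmeagre section is Borel [10, Theorem 16.1]. Hence $\mathrm{pr}(B\cap K)$ is Borel for every Borel $K$.

Every measure on $C^2$ is carried by $C\times P$ for some meagre Borel set $P$, and $B\cap(C\times P)$ is countable. So $B$ is universally null.

Let $V^0$ be the indicator of $\{o\}\cup C\cup B$. The bounded functions that equal $1_B$ on $C^2$ and are Borel elsewhere are invariant under every $U_K$. Thus $V^0\in\mathfrak S_D$. Also $UV^0=V^0$, because all sections of $B$ are nonempty. Under any policy started at $o$, however, the state after $N\ge2$ steps has an atomless law on $C^2$. It lies in $B$ with probability zero. ∎

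Here $V^1=V^0$, so the extrapolation estimate [9, (4.13)] would give $V^N=V^0$ for all $N$. That estimate is stated for Borel terminal rewards. Under CH it therefore cannot be extended to all of $\mathfrak S_D$. It does extend to the terminal rewards of Theorems 4.1 and 5.3, since its proof needs only $V^N=U^NV^0$ and the monotonicity and shift properties of $U$.

Some additional axiom is needed in Theorem 7.2. Building on [12], Zoble [21, Proposition 2.5] showed that, in the random real model, every universally measurable subset of $C^2$ with full projection has a Borel selection $\lambda$-almost everywhere. Apply this to the sets $\{z\in K:Lv(z)>U_Kv(\sigma z)-\varepsilon\}$, transferring the atomless part of $p$ to $\lambda$ and treating its atoms individually. It follows that every $v\in\mathfrak S_D$ is regular in that model, so value iteration is correct there on all of $\mathfrak S_D$.
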